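# When the Topology Remembers: Near-Tight Limits of Decentralized Unlearning under Adaptive Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Certificates for decentralized unlearning compare the unlearned models with retraining on a given sequence of topologies. If the links depend on the deleted data, this reference is itself contaminated. We study $n$ clients that communicate for $R\ge5$ rounds. In each round, up to $k$ of them may go unheard. They are chosen by an environment that knows the deleted data from the start and sees all randomness drawn so far. For isotropic quadratic losses in dimension $d$ and fault-free accuracy $\alpha\in[k/n,1/500]$, we show that the smallest $\epsilon+\beta$ at which the clients' models can be jointly $(\epsilon,\beta)$-certified is, within a factor $\mathcal O(\log n)$,

$$\min\Big\{1,\ \frac{k\sqrt d}{n\alpha},\ \frac{k}{n\alpha^2}+\frac{k}{\sqrt{nR}}\Big\}.$$

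The lower bound covers every protocol, including retraining from scratch with unlimited storage, unlimited messages and a public seed. Hence exact unlearning is impossible in this model even for $k=1$. If $k$ is a constant fraction of $n$ and $d$ is large, then $\Omega(n)$ rounds are necessary for every fixed $\epsilon$ and sufficiently small constant $\beta$. Two algorithms attain the upper bound, and neither communicates after the request.

## 1. Introduction

Decentralized learning (Lian et al., 2017) trains models through exchanges between neighbors. When a participant invokes the right to be forgotten, the others must remove its influence without a server. Qiao et al. (2025) proposed PDUDT, which does this locally under dynamic topologies. Its certificate states that the average of the unlearned models is statistically indistinguishable from the average under perturbed retraining.

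That certificate treats the topologies as given. However, links can depend on data. Location decides who is within range, and several methods select neighbors by comparing models (Zantedeschi et al., 2020; Onoszko et al., 2021). The topology can thus record something about the deleted client and write it back into the remaining models. Even retraining from scratch then fails to be a clean reference.

Therefore, *we ask how well any protocol can forget a client when the topology may remember it.* We focus on networks with unreachable clients, the situation that motivates PDUDT. There are three challenges. **(1) Waiting is not an option.** A missing client may never be heard, so the models must hide which inputs arrived. **(2) Local certificates do not combine.** Each model can look clean while their collection reveals the topology. **(3) Common randomness can be steered.** A seed fixed in advance lets the environment plan around it, and fresh coins must travel over the links that the environment controls.

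*Table 1. Comparison with PDUDT. The bounds of this paper are for quadratic losses, under the conditions of Corollary 4.8.*

| Result | Topology may depend on deleted data | Unreachable retained clients | Certified object | $\epsilon+\beta$, up to constants |
|---|---|---|---|---|
| PDUDT | not modeled | no | average model | – |
| Algorithm 1 | yes | $k$ per round | all models | $\le \frac{k\sqrt{d\log n}}{n\alpha}$ |
| Algorithm 2 | yes | $k$ per round | all models | $\le\frac{k}{n\alpha^2}+\frac{k\log n}{\sqrt{nR}}$ |
| Every protocol | yes | $k$ in total | all models | $\ge\min\{1,\frac{k\sqrt d}{n\alpha\sqrt{\log n}},\frac{k}{n\alpha^2}+\frac{k}{\sqrt{nR}}\}$ |

Our contributions are the following.

- For quadratic losses, we determine the optimal trade-off among certification level, accuracy, dimension, unreachable clients and rounds, up to a logarithmic factor.
- We show that forgetting can take far more rounds than learning. In high dimension, certification at a small level $\epsilon+\beta$ needs $\Omega(k^2/(n(\epsilon+\beta)^2))$ rounds, whereas one round already gives error $\mathcal O(k/n)$.
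- We give two nearly matching algorithms. With probability $1-\beta$, the first returns the same model on all admissible topologies simultaneously. The second works with any learner and any loss.

## 2. Related Work

### 2.1. Certified Unlearning

Tao et al. (2024) give exact federated unlearning by client sampling. Qiao et al. (2025) and Wu et al. (2026) give decentralized certificates. To our knowledge, none of these analyses lets the topology depend on the deleted data.

The closest conceptual predecessors concern adaptive *deletion requests*. Gupta et al. (2021) handle them through differential privacy. Chourasia & Shah (2023) show that such requests can carry deleted information back into a model, and that preventing this requires privacy for the retained records. Our round-independent terms express the same principle. They mirror the noise-addition and subsampling rates for total variation stability (Ullah et al., 2021; see also Huang & Canonne, 2023). The round-dependent term has no counterpart there, because a central learner has its own trusted coins.

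### 2.2. Collective Coins and Replicability

Aspnes (1998) proved that a shared coin with bounded bias against $k$ adaptive crashes needs $\Omega(k^2)$ local flips; see also Bar-Joseph & Ben-Or (1998). Our Lemma B.2 is a version of this phenomenon for several payoffs at once, and we prove it in full. Our election adapts voting coins (Aspnes & Herlihy, 1990; Bracha & Rachman, 1991).

These lower bounds do not apply directly. Our clients need not agree on a model, and they already share a seed. The main work is to show that forgetting nevertheless forces them to flip a fresh common coin. For this we use fingerprinting (Bun et al., 2014; Dwork et al., 2015) and weighted min-hashing (Broder, 1997; Moulton & Jiang, 2018).

Algorithm 1 applies the random ball partition of Charikar et al. (1998) in the spirit of replicable learning (Impagliazzo et al., 2022). Our analysis controls all removals of $k$ inputs at once while keeping a $\sqrt d$ dependence.

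## 3. Decentralized Unlearning under Adaptive Topologies

### 3.1. Problem Setup

Clients $1,\dots,n$ hold losses $f_1,\dots,f_n$ on $\mathbb R^d$, and client-$n$ asks to be forgotten. The retained objective is $\tilde f=\frac1{n-1}\sum_{i<n}f_i$. Our matching bounds concern

$$f_i(\theta)=\tfrac12\|\theta-x_i\|^2,\qquad \|x_i\|\le1,\qquad \bar x=\frac1{n-1}\sum_{i<n}x_i. \tag{1}$$

A protocol runs for $R$ rounds, counting both learning and unlearning. The clients have identities, unlimited memory and computation, and a public seed $\omega$ independent of the data. In round $t$, client-$i$ draws fresh independent randomness $c_{i,t}$ and broadcasts a message of any length. After round $R$, each retained client draws $c_{i,R+1}$ and outputs $\theta_i$. We write $\Theta=(\theta_1,\dots,\theta_{n-1})$.

The request is announced to everybody at no cost. Our lower bounds allow it to be known from the start. Our algorithms need it only after round $R$.

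A *scheduler* chooses the directed graph of each round. It sees the retained data, the seed and all randomness drawn so far, including that of the current round. An *environment* assigns a scheduler to each possible dataset of client-$n$. The *fault-free* scheduler delivers every message.

### 3.2. Algorithm Design

In moderate dimension, we round away the effect of the topology. Let the seed be a sequence $z_1,z_2,\dots$ of independent uniform points in the ball of radius 2. Let $\mathrm{Round}(v)$ be the first of them within distance $\alpha$ of $v$.

**Algorithm 1: Public Rounding**

1. Each client broadcasts $x_i$ and stores the vectors it receives, including its own.
2. On the request, it discards $x_n$ and outputs $\mathrm{Round}(v_i)$, where $v_i$ is the mean of its remaining vectors.

In high dimension, we use the model of one random committee. Its identity must stay unpredictable until the models have been published. Let $\mathcal A$ be any learner for $m$ clients that uses $T$ synchronous steps on a reliable complete network.

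**Algorithm 2: Train, Then Elect**

1. Let $M=2^\ell$ be the largest power of two not exceeding $n/m$. Use a uniform public permutation to form $M$ disjoint committees of size $m$.
2. For $2T$ rounds, all committees run $\mathcal A$, with its random tapes drawn at the start. Each member resends its last two messages. It advances only when it has all messages of the current step.
3. In one round, the first member of each finished committee broadcasts its model.
4. Run $P$ periods of two rounds each:
   - Each client with no unconfirmed ballot draws a uniform ballot in $\{\pm1\}^\ell$. Every client broadcasts its current ballot.
   - Every client echoes the ballots just received. A client confirms its ballot on receiving $k+1$ echoes of it.
5. Each client orders the ballots it knows by period of drawing and then by owner. It sums the first $(n-k)P$. The $\ell$ signs give an index $J$, with ties counted as positive.
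6. On the request, it replaces $J$ by $J+1 \bmod M$ if committee $J$ contains client-$n$. It outputs the model of the selected committee, or $0$ if it lacks that model.

## 4. Theoretical Guarantee

We first state the definitions and the assumption. Throughout, $c$ and $C$ are positive absolute constants unless indicated otherwise.

**Definition 4.1 (Indistinguishability).** Two laws $P,Q$ are $(\epsilon,\beta)$-indistinguishable if $P(E)\le e^\epsilon Q(E)+\beta$ and $Q(E)\le e^\epsilon P(E)+\beta$ for all events $E$.

**Definition 4.2 (Unlearning under adaptive topologies).** A protocol is $(\epsilon,\beta)$-*unlearning* if, for all retained data and every environment, there is a law $Q$ such that $\Theta$ is $(\epsilon,\beta)$-indistinguishable from $Q$ for every dataset of client-$n$.

Allowing any reference $Q$ strengthens the lower bounds. For our algorithms, $Q$ is fault-free training on retained data and does not depend on the environment.

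**Definition 4.3 (Accuracy).** A protocol for Equation (1) is $\alpha$-*accurate* if its fault-free run satisfies $\mathbb E\|\theta_i-\bar x\|^2\le\alpha^2$ for all inputs and all $i<n$.

**Assumption 4.4 (Unreachable clients).** In each round, the scheduler mutes at most $k$ clients, where $k\ge1$. It may drop a muted client's message at any other receivers. All other messages reach everybody.

### 4.1. Unlearning Performance

We begin with the limit that applies to all protocols.

**Theorem 4.5.** *Let $d,R\ge1$ and $k/n\le\alpha\le1/500$. Under Assumption 4.4, every $\alpha$-accurate $(\epsilon,\beta)$-unlearning protocol satisfies*

$$\text{(a)}\quad \epsilon+\beta\ge c\min\Big\{1,\frac{k\sqrt d}{n\alpha},\frac{k}{n\alpha^2}\Big\},\qquad \text{(b)}\quad \epsilon+\beta\ge c\min\Big\{1,\frac{k\sqrt d}{n\alpha\sqrt{\log n}},\frac{k}{\sqrt{nR}}\Big\}.$$

The proof mutes at most $k$ clients in the entire run. The next two guarantees allow a different muted set in every round.

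**Theorem 4.6.** *Let $k\le n/2-1$ and $0<\alpha\le1$. Under Assumption 4.4, Algorithm 1 is $\alpha$-accurate and $(0,\beta_1)$-unlearning, with*

$$\beta_1=\frac{44k\sqrt{d\log n}}{n\alpha}.$$

*Under every scheduler, $\|\theta_i-\bar x\|\le\alpha+2k/(n-1)$.*

**Theorem 4.7.** *Let $k<n/2$ and $m\le n/2$. Under Assumption 4.4, for any losses and any learner $\mathcal A$, Algorithm 2 uses $2T+2P+1$ rounds and is $(0,\beta_2)$-unlearning, with*

$$\beta_2=\frac{12km}{n}+\frac{5k\log_2n}{\sqrt{nP}}.$$

*In the reference law, all clients hold the same output of $\mathcal A$ on $m$ uniformly chosen retained clients. The fault-free run has exactly this law.*

**Corollary 4.8.** *Let $R\ge5$, $k/n\le\alpha\le1/500$, and*

$$\Psi=\min\Big\{1,\ \frac{k\sqrt d}{n\alpha},\ \frac{k}{n\alpha^2}+\frac{k}{\sqrt{nR}}\Big\}.$$

*Under Assumption 4.4, the infimum of $\epsilon+\beta$ over $\alpha$-accurate $(\epsilon,\beta)$-unlearning protocols with $R$ rounds lies between $c\Psi/\sqrt{\log n}$ and $C\Psi\log n$.*

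For example, take $d\ge(n\alpha/k)^2\log n$ and a small target $(0,\beta)$. It is necessary that $\alpha^2\ge ck/(\beta n)$ and $R\ge ck^2/(n\beta^2)$. These conditions are also sufficient, up to constants and a factor $\log^2n$ in the rounds. The network therefore achieves only the accuracy of a random sample of about $\beta n/k$ clients.

Theorem 4.5 is informative only for small $\epsilon$. When a constant fraction of clients can be muted, the round barrier persists for every fixed $\epsilon$.

**Theorem 4.9.** *Fix $\epsilon\ge0$ and $\varphi\in(0,1)$, and let $\beta=10^{-4}e^{-8\epsilon}$. There is $C=C(\epsilon,\varphi)$ such that the following holds under Assumption 4.4. If $n\ge C$, $k\ge\varphi n$ and $d\ge Cn\log n$, then every $(1/500)$-accurate $(\epsilon,\beta)$-unlearning protocol has $R\ge n/C$.*

For $k=\lceil\varphi n\rceil$ with $\varphi$ small enough in terms of $\epsilon$, Theorem 4.7 achieves this certificate in $\mathcal O(n\log^2n)$ rounds.

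### 4.2. Convergence Analysis

Public rounding also applies to non-convex training. From a common fixed point $\theta^0$, let the clients iterate

$$\theta_i^{t+1}=\theta_i^t-\tfrac1L\mathrm{Round}_t(v_i^t). \tag{2}$$

Here $v_i^t$ is the mean of the gradients $\nabla f_j(\theta_j^t)$ that client-$i$ receives, and each round uses an independent seed. Client-$n$ may take part in any number of rounds.

**Corollary 4.10.** *In the setting of Theorem 4.6, replace Equation (1) by $L$-smooth losses with $\|\nabla f_i\|\le1$. With probability at least $1-T\beta_1$, all retained clients, under all schedulers, follow for $T$ rounds the trajectory $\theta^t$ of the fault-free run without client-$n$. This trajectory satisfies*

$$\frac1T\sum_{t<T}\|\nabla\tilde f(\theta^t)\|^2\le\frac{2L(\tilde f(\theta^0)-\inf\tilde f)}{T}+\alpha^2.$$

### 4.3. Discussion

**Local and global certificates.** Theorem 4.5(a) uses one client's model and schedules fixed in advance. It therefore holds even with private channels and a secret seed. Conversely, after one round each client can privately sample $m=\lceil\alpha^{-2}\rceil$ retained indices and average their vectors. Its own model is then $(0,km/(n-1))$-certified. The term $k/\sqrt{nR}$ is thus the additional cost of certifying the models jointly.

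**Certifying only the average.** Doubly stochastic averaging of the retained inputs keeps the average equal to $\bar x$ on every topology sequence, although the individual models depend on that sequence. A certificate for the average alone can therefore miss this leak entirely.

**Sparse graphs.** Suppose that in every window of $D$ rounds, at least $n-k$ clients can reach everybody by flooding. Each window then simulates one of our rounds, so the upper bounds hold with $D$ times as many rounds. The spectral-gap assumption of PDUDT corresponds to $k=0$ in this sense. Our lower bounds describe what happens when it can fail for even one client.

**Unlearning time and space.** Both algorithms process the request locally. Algorithm 1 examines $(2/\alpha)^d$ seed points in expectation, so its guarantee is information-theoretic. Algorithm 2 has polynomial overhead and stores $M$ models until the election ends.

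**Scope.** We certify models, so message logs must be erased. The lower bounds assume a worst-case environment that knows the deleted data from round 1. An earlier fault-free round would let the clients cache all inputs. Optimality is proved for Equation (1) and for the sum $\epsilon+\beta$. We do not characterize the full $(\epsilon,\beta)$ region or optimize constants.

## 5. Conclusion

When clients can be unreachable and the topology depends on the deleted data, retraining no longer guarantees forgetting. For quadratic losses, we determined the best possible certificate up to a logarithmic factor. It is attained by rounding with public randomness or by electing a committee with fresh randomness. The corresponding optimal trade-off for general non-convex losses remains open.

## A. Notation Table

| Notation | Description |
|---|---|
| $k$, $R$ | Muted clients per round, and total rounds |
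| $\omega$, $c_{i,t}$ | Public seed, and fresh randomness of client-$i$ |
| $\mathbb P_S$, $\mathbb E_S$ | Probability and expectation under scheduler $S$ |
| $\mathbb P_0$, $\mathbb E_0$ | The same in the fault-free run |
| $\lambda$ | $4(\epsilon+\beta)$ |
| $B_j$, $O$ | Groups holding random data, and observed clients |
| $\pi$ | Histogram of the labels of the observed models |

## B. Auxiliary Results

In Appendices B–E, the protocol is $\alpha$-accurate and $(\epsilon,\beta)$-unlearning, and client-$n$ holds $0$. To *silence* a client from round $t$ is to drop all its messages to others from then on. Schedulers and tests may depend on the retained data, because Definition 4.2 holds for each dataset.

**Lemma B.1.** *For fixed data, schedulers $S,S'$, an event $E$ about $\Theta$, and a function $Z(\Theta)\in[0,1]$,*

$$\mathbb P_S(E)\le e^{4\epsilon}\big(\mathbb P_{S'}(E)+4\beta\big),\qquad \mathbb E_\omega\big|\mathbb E_S[Z\mid\omega]-\mathbb E_{S'}[Z\mid\omega]\big|\le\lambda.$$

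*Proof.* Write $\mathcal L(z,S)$ for the law of $\Theta$ when client-$n$ holds $z$, and fix $z'\ne0$. Let $Q$ be the reference for the environment that uses $S$ at $0$ and $S'$ otherwise. Let $Q'$ be the reference for the environment that always uses $S'$. Consecutive laws in

$$\mathcal L(0,S),\quad Q,\quad\mathcal L(z',S'),\quad Q',\quad\mathcal L(0,S')$$

are $(\epsilon,\beta)$-indistinguishable. Chaining gives the first claim.

Each link has total variation at most $1-e^{-\epsilon}+\beta\le\epsilon+\beta$, so any two schedulers give laws within $\lambda$. Apply this to the two schedulers that read $\omega$ and follow whichever of $S,S'$ has the larger, respectively smaller, conditional mean. ∎

Next we define the *silencing game*. Fix the data, the seed and a set of clients silenced from round 1. The scheduler reads the $N=nR$ variables $c_{i,t}$, $t\le R$, in lexicographic order of $(t,i)$. After reading $c_{i,t}$, it may silence client-$i$ from round $t$. It may do so at most $k'\ge1$ times. A *payoff* is a $[0,1]$-valued function of the game record that ignores $c_{i,t}$ whenever $i$ is silenced from round $t$ or earlier.

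**Lemma B.2.** *Let $F^1,\dots,F^H$ be payoffs, and let $U^a$ be the maximum of $\mathbb EF^a$ over strategies. Let $\psi(v)$ be $v^2$ or $(v-\frac12)_+^2$. There are a randomized strategy and an event $X$ such that*

$$\mathbb P(X)\le\sqrt\rho,\qquad \mathbb E\Big[\mathbf 1_{X^c}\sum_a\psi(F^a)\Big]\le\sum_a\psi(U^a)+\rho,$$

*where $\rho=G\sqrt N/k'$ and $G=\sum_a(U^a-\mathbb EF^a)$ under this strategy.*

*Proof.* Track the vector of optimal continuation values, defined for each payoff by backward induction. It starts at $(U^a)_a$ and ends at $(F^a)_a$. It does not change at steps of clients already silenced. It is a martingale once the budget is exhausted.

Consider any other step. Let $V$ be the vector after silencing, which does not depend on the variable just read. Let $V+y$ be the vector after not silencing. The vector before the step is then $V+\mathbb Ey_+$, where $y_+$ is the coordinatewise positive part. Put $\kappa=k'/\sqrt N$ and $h=\|y_+\|_1$, and silence with probability $p=\min\{1,\kappa h\}$.

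The new vector is coordinatewise at most $W=V+y_+\mathbf 1\{\text{not silenced}\}$. Its coordinate sum therefore drops by at least $\mathbb E[ph]$ in expectation, and hence $\sum_{\text{steps}}\mathbb E[ph]\le G$.

Let $X$ be the event that the budget is exhausted. Since $p^2\le\kappa ph$, Cauchy–Schwarz bounds the expected number of silencings by $\sqrt{N\kappa G}$. Markov's inequality gives $\mathbb P(X)\le\sqrt\rho$.

The function $\psi$ is nondecreasing on $[0,1]$, and $\psi'$ is 2-Lipschitz. Thus, conditionally on the past,

$$\mathbb E\psi(W^a)\le\psi(\mathbb EW^a)+\operatorname{Var}W^a\le\psi(V^a+\mathbb Ey^a_+)+\mathbb E[(1-p)(y_+^a)^2].$$

So $\sum_a\psi$ grows by at most $\mathbb E[(1-p)h^2]\le\mathbb E[ph]/\kappa$ in expectation. Sum up to exhaustion or the end of the game, and use $\psi\ge0$ and $G/\kappa=\rho$. ∎

Finally, we describe the hard data. Take $K\ge100$ disjoint groups $B_1,\dots,B_K$ of retained clients, each of size $g$, with

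$$100\alpha n\le Kg\le n/4. \tag{3}$$

The other retained clients form a set $O$ with $|O|\ge n/2$, and they hold $0$. Draw $\mu$ uniformly from $[-1,1]^d$. Given $\mu$, draw $y_1,\dots,y_K\in\{\pm1/\sqrt d\}^d$ with all entries independent and $\mathbb Ey_j=\mu/\sqrt d$. Every client in $B_j$ holds $y_j$. Let $\bar y$ be the mean of the $y_j$.

For $i\in O$, let $w_i$ be the projection of $\frac{n-1}{Kg}\theta_i$ onto the unit ball. Define the scores

$$s_j(w)=\Big\langle w,\ y_j-\frac1{K+1}\sum_{l\ne j}y_l\Big\rangle\in[-2,2].$$

Fix a threshold $\gamma>0$. If $\max_js_j(w_i)>\gamma$, the smallest maximizing index is the *label* of client-$i$. Otherwise the client is unlabeled. Let $\pi_j$ be the fraction of $O$ with label $j$.

**Lemma B.3.** *For $i\in O$, with probabilities including the draw of $y$:*

1. *Always $\sum_js_j(w_i)\le2$, and $\mathbb E_0\sum_js_j(w_i)\ge0.6$.*
2. *Under any fixed schedule that silences $B_j$ from round 1, conditionally on $w_i$ and $y_{-j}$, the score $s_j(w_i)$ has mean zero and $\mathbb P(|s_j(w_i)|>\gamma)\le2e^{-d\gamma^2/2}$.*

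*Proof.* Summing the definition gives $\sum_js_j(w)=\frac{2K}{K+1}\langle w,\bar y\rangle$. We have $\mathbb E\|\bar y\|^2\ge1/3$. Accuracy and Equation (3) give $\mathbb E_0\|w_i-\bar y\|\le1/100$. Item 1 follows.

By Laplace's rule of succession, given $y_{-j}$, the vector $y_j$ has independent coordinates and mean $\frac1{K+1}\sum_{l\ne j}y_l$. Under the stated schedule, $w_i$ is independent of $y_j$ given $y_{-j}$. Hoeffding's inequality gives item 2. ∎

## C. Proof of Theorem 4.5(a)

Client-1 holds $0$. Form $K_0=\lfloor(n-2)/k\rfloor$ disjoint blocks of $k$ other retained clients. Put $u=k/(n-1)$, so that $K_0u\ge1/2$.

If two inputs differ on one block, silencing that block gives $\theta_1$ the same law on both. By Lemma B.1, the two fault-free laws of $\theta_1$ are within total variation $2\lambda$.

Set

$$D=\min\{d,\lfloor(64\alpha)^{-2}\rfloor,\lfloor K_0/4\rfloor\},\qquad b=\lfloor K_0/D\rfloor,\qquad w=\alpha/\sqrt D,\qquad s=\lceil8w/u\rceil.$$

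Then $2s\le32K_0\alpha/\sqrt D+2\le K_0/D\le b+1$.

Reserve $b$ blocks for each coordinate $j\le D$. Give the unit vector $e_j$ to the first $\tau_j$ of them, where $\tau$ is uniform on $\{0,\dots,b\}^D$. All other clients hold $0$, so $\bar x_j=u\tau_j$.

By accuracy, we can fix $j$ and $\tau_{-j}$ so that the mean squared error of $(\theta_1)_j$, averaged over $\tau_j$, is at most $w^2$. There are at least $(b+1)/2$ pairs $(t,t+s)$ of values of $\tau_j$. For one of them, the two mean squared errors sum to at most $4w^2$.

The two targets differ by $su\ge8w$. By Markov's inequality, the midpoint test has total error probability at most $1/4$. Hence $2s\lambda\ge3/4$, which gives

$$\lambda\ge\frac3{16}\min\Big\{1,\frac{u\sqrt D}{8\alpha}\Big\}.$$

If $D$ equals one of the first two terms in its definition, this is the claim. Otherwise $D\ge K_0/8$ and $1/\alpha\ge64\sqrt D$, so $u\sqrt D/(8\alpha)\ge8uD\ge1/2$. ∎

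## D. Proof of Theorem 4.5(b)

Use the hard data with $g=k$ and $K=\lceil100\alpha n/k\rceil$, for which Equation (3) holds. Put

$$\gamma=\sqrt{\frac{8\log n}{d}},\qquad\delta=2n^{-3},\qquad\lambda_0=10^{-7}\min\Big\{1,\frac1{\gamma K},\frac k{\sqrt{nR}}\Big\}.$$

It suffices to prove $\lambda\ge c\lambda_0$. Part (a) gives $\lambda\ge ck/(n\alpha)$, which is enough if $\gamma>1/20$ or $\lambda_0<18000k/n$. Assume that neither holds, and suppose for contradiction that $\lambda\le\lambda_0$.

Let $S_j$ silence $B_j$ from round 1. By Lemma B.3, the event that some $i\in O$ has $|s_j(w_i)|>\gamma$ has probability at most $\delta$ under $S_j$. Its fault-free probability is therefore at most $\lambda+\delta$. In particular,

$$\mathbb E_0|\operatorname{supp}\pi|\le K(\lambda+\delta)\le2K\lambda_0. \tag{4}$$

**Step 1: Models carry labels.** Fix $i\in O$ and abbreviate $s_j=s_j(w_i)$. Let $\chi$ equal 1 on $(-\infty,\gamma]$, equal 0 on $[2\gamma,\infty)$, and be linear in between. Define

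$$Y=\chi\big(\max_ls_l\big),\qquad Y_j=\chi\Big(\max_{l\ne j}s_l+\frac{s_j}{K+1}\Big),\qquad\phi_j=s_jY_j\mathbf 1\{|s_j|\le\gamma\}.$$

The vector $y_j$ cancels in $s_l+s_j/(K+1)$, so $Y_j$ is a function of $w_i$ and $y_{-j}$. Lemma B.3 gives $\mathbb E_{S_j}[s_jY_j]=0$, and thus $\mathbb E_{S_j}\phi_j\le2\delta$. Since $|\phi_j|\le\gamma$, Lemma B.1 gives $\mathbb E_0\phi_j\le2\delta+2\gamma\lambda$.

If $|s_j|\le\gamma$, then $Y=\chi(\max_{l\ne j}s_l)$ and $|Y-Y_j|\le1/(K+1)$. If $Y>0$, all scores are below $2\gamma$. Consequently,

$$Y\sum_js_j\le\sum_j\phi_j+\gamma+2\gamma\,\big|\{j:s_j>\gamma\}\big|.$$

The fault-free expectation of the right side is at most $\gamma+4\gamma K\lambda+3K\delta\le0.1$. Lemma B.3 now gives $2\mathbb E_0[1-Y]\ge0.5$. Since $Y<1$ implies that the client is labeled,

$$\mathbb E_0\|\pi\|_1\ge1/4. \tag{5}$$

**Step 2: The seed does not determine the labels.** Let $\pi,\pi'$ come from two fault-free runs with the same $(y,\omega)$ and independent fresh randomness. Draw independent standard exponentials $\xi_1,\dots,\xi_K$. Let $J=\arg\min_j\xi_j/\pi_j$, with $J=\bot$ if $\pi=0$, and define $J'$ likewise. For $\pi_j,\pi_j'>0$,

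$$\mathbb P_\xi(J=J'=j)=\Big(\sum_l\max\Big\{\frac{\pi_l}{\pi_j},\frac{\pi'_l}{\pi'_j}\Big\}\Big)^{-1}\ge\frac12\min\{\pi_j,\pi_j'\}.$$

Given $(y,\xi,\omega)$, let $q$ and $q^{(j)}$ be the laws of $J$ in the fault-free run and under $S_j$. Let $j^*$ maximize $q_j$ over $j\le K$. Then

$$\frac12\mathbb E\sum_j\min\{\pi_j,\pi_j'\}\le\mathbb E\sum_{j\le K}q_j^2\le\mathbb Eq_{j^*}.$$

Draw independent fair bits $h_1,\dots,h_K$ and set $h_\bot=0$. For fixed $(y,\xi,h)$, apply Lemma B.1 to the test $h_J$ and to the scheduler that reads $\omega$ and follows $S_{j^*}$. It gives

$$\mathbb E_\omega\Big|\sum_jh_j\big(q_j-q_j^{(j^*)}\big)\Big|\le\lambda.$$

Averaged over $h$, the absolute value is at least $\frac12|q_{j^*}-q_{j^*}^{(j^*)}|$. Also, $\mathbb Eq_{j^*}^{(j^*)}\le\sum_j\mathbb Eq_j^{(j)}\le K\delta$. Hence $\mathbb Eq_{j^*}\le2\lambda+K\delta$. With Equation (5), this yields

$$\mathbb E\|\pi-\pi'\|_1\ge\tfrac12-8\lambda-4K\delta\ge0.4.$$

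Thus $\|\pi-\pi'\|_1\ge0.2$ with probability at least $0.1$. By Equation (4), the two supports have total size above $80K\lambda_0$ with probability at most $0.05$. Cauchy–Schwarz gives

$$\mathbb P\Big(\|\pi-\pi'\|_2^2\ge\frac1{2000K\lambda_0}\Big)\ge\frac1{20}. \tag{6}$$

**Step 3: A smooth test has constant variance.** Let $\zeta$ be uniform on $[-1,1]^K$ and $\vartheta$ be uniform on $[0,2\pi]$. Put $B^2=18000K\lambda_0$ and

$$Z=\tfrac12\big(1+\cos(B\langle\zeta,\pi\rangle+\vartheta)\big).$$

The elementary inequality $|\sin a/a|\le(1+a^2/3)^{-1/2}$ implies $\mathbb E_\zeta\cos\langle\zeta,v\rangle\le(1+\|v\|^2/3)^{-1/2}$. For $v=B(\pi-\pi')$, this is at most $1/2$ on the event in Equation (6). With $Z'$ defined from $\pi'$,

$$\tfrac12\mathbb E(Z-Z')^2=\tfrac18\mathbb E\big[1-\cos(B\langle\zeta,\pi-\pi'\rangle)\big]\ge\tfrac1{320}.$$

We can therefore fix $(y,\zeta,\vartheta)$ such that

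$$\mathbb E_\omega\operatorname{Var}_0(Z\mid\omega)\ge1/320. \tag{7}$$

Changing one label changes $Z$ by at most $b=2B/n$. Since $K\le n/(4k)$, we have $b^2\le18000\lambda_0/(nk)$. Hence $nb^2\le18000\lambda_0$ and $kb\le\lambda_0$.

**Step 4: The scheduler can bias this test.** Play the silencing game with budget $k$. Let $\tilde Z$ be $Z$ with silenced clients treated as unlabeled, so that $|Z-\tilde Z|\le\lambda_0$. Let $F$ be the conditional mean of $\tilde Z$ given the game record. Both $F$ and $1-F$ are payoffs. The outputs are independent given the record, so the Efron–Stein inequality bounds the conditional variance of $\tilde Z$ by $nb^2/4$.

For each $\omega$, let $U_+$ and $U_-$ be the largest and smallest attainable means of $F$. Lemma B.1 gives $\mathbb E_\omega(U_+-U_-)\le3\lambda_0$. Put $\bar Z=\mathbb E_0[Z\mid\omega]\in[U_-,U_+]$ and $\Gamma(v)=v^2+(1-v)^2$. Then

$$U_+^2+(1-U_-)^2\le\Gamma(\bar Z)+2(U_+-U_-).$$

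Apply Lemma B.2 to $F$ and $1-F$ with $\psi(v)=v^2$, for each $\omega$. Call the resulting scheduler $S$. Here $G=U_+-U_-$, so $\mathbb E_\omega\rho\le\bar\rho:=3\cdot10^{-7}$. As $\Gamma\le1$,

$$\mathbb E_S\Gamma(F)\le\mathbb E\Gamma(\bar Z)+6\lambda_0+\bar\rho+\sqrt{\bar\rho}.$$

The function $\Gamma$ is 2-Lipschitz and satisfies $\mathbb E\Gamma(V)=\Gamma(\mathbb EV)+2\operatorname{Var}V$. By Lemma B.1,

$$\mathbb E_0\Gamma(Z)\le\mathbb E_S\Gamma(Z)+\lambda_0\le\mathbb E_S\Gamma(F)+nb^2/2+3\lambda_0.$$

Combining these inequalities,

$$2\,\mathbb E_\omega\operatorname{Var}_0(Z\mid\omega)\le9009\lambda_0+\bar\rho+\sqrt{\bar\rho}<0.002.$$

This contradicts Equation (7). ∎

## E. Proof of Theorem 4.9

Set

$$A=e^{4\epsilon},\quad p=\frac1{16A},\quad M=\Big\lceil\frac{100A}p\Big\rceil,\quad K=\Big\lceil\frac M\varphi\Big\rceil,\quad\gamma=\frac1{10K},\quad r=\frac1{10^4MK^2}.$$

These depend only on $(\epsilon,\varphi)$, and we take $C$ large in terms of them. Use the hard data with $g=\lfloor n/(4K)\rfloor$, for which Equation (3) holds. Put $k'=\lfloor rn/2\rfloor$, so that $Mg+k'\le k$. Lemma B.1 becomes

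$$\mathbb P_S(E)\le A\,\mathbb P_{S'}(E)+0.0064p. \tag{8}$$

Suppose that $R<n/C$.

**Step 1: Heavy labels persist.** An unlabeled client has $\sum_js_j\le0.1$, so Lemma B.3 gives $\mathbb E_0\|\pi\|_1\ge1/4$. The event $E_*=\{\|\pi\|_\infty\ge1/(8K)\}$ therefore has fault-free probability at least $1/8$. By Equation (8), it has probability at least $p$ under every scheduler, including one that depends on $y$.

**Step 2: Silenced groups leave no labels.** There are at most $(R+1)^n$ patterns of permanent silencing. Run them all with the same randomness. Let $W$ be the event that, for some $j$, some pattern silencing $B_j$ from round 1 yields $\pi_j>0$. By Lemma B.3,

$$\mathbb P(W)\le2nK(R+1)^ne^{-d\gamma^2/2}\le1/n.$$

Call $(y,\omega)$ *regular* if $\mathbb P(W\mid y,\omega)\le0.1$. Irregular pairs have probability at most $10/n$.

**Step 3: Many histograms can be forced.** Fix $(y,\omega)$ and silence a set $I$ of fewer than $M$ groups from round 1. Play the silencing game with budget $k'$. Treat silenced clients as unlabeled, and take the conditional mean of the histogram given the record. Let $v$ be this mean rounded down to $r\mathbb Z^K$.

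Silenced clients change each coordinate by at most $r$. By Chebyshev's inequality, $\|\pi-v\|_\infty\le3r$ except with probability $K/(2nr^2)\le p/10$.

Call a grid point $a\in[0,1]^K$ *heavy* if $\|a\|_\infty\ge1/(10K)$. Apply Lemma B.2 to the payoffs $\mathbf 1\{v=a\}$ for heavy $a$, with $\psi(t)=(t-\frac12)_+^2$. Here $G\le(1+1/r)^K$, so $\rho$ is arbitrarily small for large $C$.

If all $U^a\le1/2$, the lemma gives a strategy under which $v$ is heavy with probability at most $4\rho+\sqrt\rho$. Then $\mathbb P(E_*\mid y,\omega)\le p/2$. Thus each pair $(y,\omega)$ satisfies one of two alternatives:

1. Some scheduler has $\mathbb P(E_*\mid y,\omega)\le p/2$.
2. For every such $I$, there are a heavy $a$ and a strategy silencing $I$ with $\mathbb P(\|\pi-a\|_\infty\le3r\mid y,\omega)\ge0.4$.

Apply Step 1 to the scheduler that uses the first alternative whenever it is available. It follows that regular pairs satisfying the second alternative have probability at least $p/2-10/n\ge p/3$.

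For such a pair, construct $a_1,\dots,a_M$ successively. Obtain $a_t$ by silencing $I=\{j_1,\dots,j_{t-1}\}$, and let $j_t$ be a largest coordinate of $a_t$. By regularity, the coordinates of $a_t$ in $I$ are at most $3r$. The points therefore have pairwise $\ell_\infty$-distance greater than $1/(20K)$.

**Step 4: A rare event becomes likely.** Take a uniformly shifted grid of side $1/(20K)$. Let $\mathcal T$ contain each cell independently with probability $1/M$. Averaged over $\mathcal T$, we have $\mathbb P_0(\pi\in\mathcal T)=1/M$.

The points $a_t$ lie in distinct cells. The probability that a cube of radius $3r$ around one of them meets a cell boundary is at most $120MK^2r=0.012$. So $\mathcal T$ contains one of these cubes with probability at least $1-e^{-1}-0.012>0.6$.

Let the scheduler aim at such a cube whenever there is one. Averaging Equation (8) over $y$ and $\mathcal T$ gives

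$$0.08p=\frac p3\cdot0.6\cdot0.4\le\frac AM+0.0064p\le0.0164p,$$

a contradiction. ∎

## F. Proof of Theorem 4.6

**Lemma F.1.** *Let $x_1,\dots,x_n$ lie in the unit ball, $0<\alpha\le1$ and $1\le q\le n/2$. Put $\Lambda=\log(2n/q)$ and $\eta=q\sqrt{d\Lambda}/(n\alpha)$. With probability at least $1-22\eta$, $\mathrm{Round}$ takes the same value on all means obtained by omitting at most $q$ points.*

*Proof.* We may assume $\eta\le1/22$. Consider the balls of radius $\alpha$ around these means. All rounded values agree if the first seed point in their union lies in their intersection. The probability of this is the ratio of the two volumes.

Let $\hat x$ be the mean of all points. For a unit vector $u$, let $H(u)$ be the average of the $q$ largest values of $|\langle x_i-\hat x,u\rangle|$. Each mean under consideration is $\hat x+s$, with

$$\|s\|\le\Delta:=4q/n,\qquad|\langle s,u\rangle|\le h(u):=2qH(u)/n.$$

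For uniform $u$, comparing even moments with a Gaussian gives $\mathbb Ee^{\langle v,u\rangle}\le e^{\|v\|^2/(2d)}$. With $t_0=\sqrt{d\Lambda/2}$, convexity then gives

$$\mathbb Ee^{t_0H}\le\frac1q\sum_i\mathbb Ee^{t_0|\langle x_i-\hat x,u\rangle|}\le\frac{2n}qe^{2t_0^2/d}=e^{2\Lambda}.$$

Now $dh/\alpha=tH$, where $t/t_0=2\sqrt2\,\eta/\Lambda\le1$. Jensen's inequality gives $\mathbb Ee^{dh/\alpha}\le e^{6\eta}$ and $\mathbb E[dh/\alpha]\le6\eta$.

Use polar coordinates about $\hat x$, and normalize one ball to have volume 1. A point $\hat x+\varrho u$ in the union satisfies $\varrho\le\alpha+h(u)$. So the union has volume at most $\mathbb E(1+h/\alpha)^d\le e^{6\eta}$.

A point with $\varrho^2\le\alpha^2-2\alpha h(u)-\Delta^2$ lies in every ball. So the intersection has volume at least

$$\mathbb E\Big(1-\frac{2h}\alpha-\frac{\Delta^2}{\alpha^2}\Big)_+^{d/2}\ge1-12\eta-\frac{16\eta^2}\Lambda\ge1-16\eta.$$

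The ratio is at least $(1-16\eta)e^{-6\eta}\ge1-22\eta$. ∎

Apply the lemma with $q=k+1\le2k$. Each $v_i$ omits at most $q$ points, and so does $\bar x$. With probability at least $1-\beta_1$, all outputs therefore equal $\mathrm{Round}(\bar x)$ under all schedulers. The law of this vector depends only on the retained data. The error bounds follow from $\|v_i-\bar x\|\le2k/(n-1)$, with $v_i=\bar x$ in the fault-free run. ∎

## G. Proof of Theorem 4.7

**Training.** The step counters within a committee differ by at most one. In any round with no muted member, the smallest counter increases, unless training is finished. The resulting model depends only on the committee's data and tapes.

At most $k$ committees have a muted member in each round. An unfinished committee has been affected in more than $T$ of the $2T$ rounds, so at most $2k$ committees are unfinished. At most $k$ more fail to publish to everybody. Call these at most $3k$ committees *bad*.

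**Election.** Among $k+1$ echoes, one comes from an unmuted client. Hence every confirmed ballot is known to all. A client that is unmuted in the first round of a period receives at least $n-k\ge k+1$ echoes. So at most $k$ ballots are unconfirmed after each period. With $N_0=(n-k)P$, at least $N_0+k$ ballots are drawn.

Whether a client draws in a period is determined before that period's draws. We may thus realize the ballots, in order, as one i.i.d. stream independent of everything before the election. Let $\sigma\in\mathbb Z^\ell$ be the sum of its first $N_0$ elements, and let $J^*$ be the corresponding index.

Each client replaces at most $k$ of these ballots by later ones. Its sum is therefore within $2k$ of $\sigma$ in each coordinate. Every atom of a sum of $N_0$ fair signs has probability at most $1/\sqrt{N_0}$. Hence all $|\sigma_l|>2k$, and all clients obtain $J^*$, except with probability

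$$\frac{\ell(2k+1)}{\sqrt{N_0}}\le\frac{5k\log_2n}{\sqrt{nP}}.$$

By symmetry, each index occurs together with this good event with probability at most $1/M$. Only two indices can lead to a given committee in Step 6. So selecting a bad committee adds probability at most $6k/M\le12km/n$.

**Reference law.** Outside these two failure events, all clients output the fault-free model of the committee selected from $J^*$. Conditionally on $J^*$ and the position of client-$n$ in the permutation, this committee is a uniform ordered $m$-tuple of distinct retained clients. Its tapes are independent of that choice. Its fault-free model therefore has the stated law. In the fault-free run, all clients output it. ∎

## H. Proofs of Corollaries 4.8 and 4.10

For Corollary 4.8, the lower bound is the larger of the two bounds in Theorem 4.5. For the upper bound, Theorem 4.6 gives $\min\{1,\beta_1\}$.

Put $m=\lceil\alpha^{-2}\rceil$. If $m>n/2$, then $k/(n\alpha^2)\ge1/4$, and this upper bound already suffices. Otherwise, run Algorithm 2 with $\mathcal A$ equal to the committee mean, $T=1$ and $P=\lfloor(R-3)/2\rfloor\ge R/6$. A uniform sample of $m$ points has mean squared error at most $1/m\le\alpha^2$. Theorem 4.7 gives the remaining term.

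For Corollary 4.10, the reference iterate $\theta^t$ is independent of the seed of $\mathrm{Round}_t$. Apply Lemma F.1 with $q=k+1$ to the vectors $\nabla f_i(\theta^t)$, and take a union bound over $t<T$. On the resulting event, induction shows that all retained trajectories equal the reference.

Finally, the reference update direction $g^t$ satisfies $\|g^t-\nabla\tilde f(\theta^t)\|\le\alpha$. Smoothness gives

$$\tilde f(\theta^{t+1})\le\tilde f(\theta^t)-\frac{\|\nabla\tilde f(\theta^t)\|^2}{2L}+\frac{\alpha^2}{2L}.$$

Summing over $t<T$ completes the proof. ∎
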